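# Spectral gaps and oversampling for band-limited reconstruction on metric measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the spectral spaces used to truncate reproducing kernels on doubling metric measure spaces with Gaussian heat kernel bounds. We prove that the relative lengths of the spectral gaps are always square summable, and that no stronger condition on their sizes holds. On compact spaces, consecutive eigenvalues therefore have ratio tending to one, although no Weyl law is available. We then transplant Euclidean Fourier analysis to every such space by means of Lipschitz plane waves. This yields lower bounds for the spectral density in arbitrarily narrow windows and a strong form of Faber's theorem. If balls of equal radius have comparable volume, uniformly stable interpolation or sampling forces the number of points to differ from the dimension of the spectral space by a fixed proportion. The dependence of this proportion on the Lebesgue constant has the optimal exponential form.

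**Keywords** Heat kernels · Spectral gaps · Truncated kernels · Lebesgue constants · Norming sets

**Mathematics Subject Classification** 35P20 · 41A05 · 42C15 · 31C25

## 1 Introduction

Kernel based reconstruction on a metric measure space $(M,\rho,\mu)$ uses a nonnegative self-adjoint operator $\mathcal D$ in place of the Laplacian. If $\mu$ is doubling and the heat kernel of $\mathcal D$ obeys Gaussian bounds, there is a full Littlewood-Paley theory [4,13]. Griebel, Rieger and Zwicknagl [10] built on it an error analysis for kernel methods in the associated Besov spaces. In computations the kernel is cut off at a frequency $R$. The method then works in the space $\Sigma_{[0,R]}$ spanned by the eigenfunctions with eigenvalue at most $R^2$.

Two constants in this theory are only shown to work when they are large enough. The first is the width $\tilde b>1$ of a spectral window for which the kernel of the spectral projection of $\sqrt{\mathcal D}$ satisfies
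$$\mathbf 1_{[R,\tilde bR]}(x,x)\ge c\,\mu(B(x,1/R))^{-1},\tag{1}$$
see [4, Lemma 3.19]. It enters the stability and truncation results of [10], whose appendix estimates it for $\mathbb R^d$. The second is the amount of oversampling. Interpolation from $\Sigma_{[0,R]}$ is obtained when the separation distance is a large multiple of $1/R$, and reproduction of $\Sigma_{[0,R]}$ when the fill distance is a small multiple, see [10, Theorem 7 and Proposition 4].

Can wide spectral windows really be empty at all scales? And can a stable scheme use exactly as many points as $\Sigma_{[0,R]}$ has dimensions? Kernel localization alone cannot decide such questions. On the Sierpiński gasket, where the heat kernel is sub-Gaussian, smooth spectral multipliers are localized as well. Yet there are infinitely many gaps of fixed ratio, and Strichartz [24] showed that the Fourier projections at these gaps are uniformly bounded on the continuous functions. On smooth manifolds, Weyl's law excludes such gaps. No Weyl law is available under Gaussian bounds alone, and unusual asymptotics occur even under lower Ricci bounds [5].

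We answer both questions for all compact connected spaces in the framework of [10]. First, the positive eigenvalues of $\mathcal D$ satisfy
$$\sum_{n\ge1}\Big(\frac{\lambda_{n+1}}{\lambda_n}-1\Big)^2<\infty,\tag{2}$$
see Theorem 1, which also covers noncompact spaces. Conversely, every square summable sequence is dominated by the gaps of some admissible space, see Theorem 2. To our knowledge, only the boundedness of $\lambda_{n+1}/\lambda_n$ was known in this generality.

For $-\operatorname{div}A\nabla$ on $\mathbb R^d$ with measurable symmetric coefficients $A_-\le A\le A_+$, we obtain the explicit, dimension-free bound
$$\sum_{(\omega,\omega')}\log\frac{(\omega+\omega')^2}{4\omega\omega'}\le\frac\pi2\Big(\sqrt{A_+/A_-}-1\Big),\tag{3}$$
where the sum runs over all gaps in the spectrum of $\sqrt{\mathcal D}$. Square-sum estimates for gaps are known for periodic operators in one dimension [16]. Without a bound on the contrast, any finite number of gaps can be approximately prescribed [14].

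Second, (1) holds with every $\tilde b>1$ outside a set whose measure tends to zero as $R\to\infty$, see Theorem 3.

Third, oversampling cannot be avoided. Suppose that balls of equal radius have comparable volume and that $R$ is large. If $N$ points admit interpolation from $\Sigma_{[0,R]}$ with Lebesgue constant $\Lambda$, or form a norming set with constant $\Lambda$, then respectively
$$N\le(1-e^{-C\Lambda})\dim\Sigma_{[0,R]}\qquad\text{or}\qquad N\ge(1+e^{-C\Lambda})\dim\Sigma_{[0,R]},\tag{4}$$
see Theorem 5. Without the volume condition, the norms of arbitrary projections from $C(M)$ onto $\Sigma_{[0,R]}$ still tend to infinity. There are corresponding results in $L^p$, see Corollary 1.

In one dimension, results of type (4) go back to Faber [7], Bernstein, Beurling and Erdős, see [6,20]. For spheres and smooth manifolds we refer to [18,21], and for recent work on sampling redundancy in polynomial spaces to [11].

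The proofs adapt two classical ideas. For (2) and (3) we apply a quantitative form of Beurling's gap theorem [15, Chapter VII] to the wave group. For (4) we use transplantation, which is due to Mityagin and to Kenig, Stanton and Tomas [12] for smooth operators, see also [17] for sub-Laplacians. That method relies on coordinates and on freezing the coefficients. We replace both by the waves $e^{iRf}$ with $f$ merely Lipschitz. These are related to test functions used on open manifolds [2], and the reason they work is close to Cheeger's asymptotic linearity of Lipschitz functions [3].

The paper proceeds as follows. Section 2 fixes the setting. Section 3 proves (2) and its converse. Section 4 introduces the plane waves and treats (1). Section 5 contains the transplantation theorem and (4). The appendix proves (3).

## 2 Notation and auxiliary results

The letters $c$ and $C$ stand for positive constants whose values may vary. We write $\|\cdot\|_p$ for the norm of $L^p(M;d\mu)$ and $(\cdot,\cdot)$ for the inner product of $L^2(M;d\mu)$.

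### 2.1 Metric measure spaces and heat kernels

Let $(M,\rho)$ be complete and connected, with more than one point. Let $\mu$ be a Radon measure for which $V(x,r):=\mu(B(x,r))$ satisfies
$$0<V(x,2r)\le2^dV(x,r)<\infty .$$
Connectedness gives reverse doubling: $V(x,2r)\ge2^\beta V(x,r)$ for $r<\operatorname{diam}M/3$, with $\beta=\beta(d)>0$, see [4, Proposition 2.2].

We assume that $P_t=e^{-t\mathcal D}$ has a symmetric kernel $p_t\ge0$ with $\int p_t(x,y)\,d\mu(y)=1$. We fix $0<T\le\operatorname{diam}M$, possibly $T=\infty$, and assume for $0<t\le T^2$ that
$$p_t(x,y)\le C_1\frac{\exp(-c_1\rho(x,y)^2/t)}{\sqrt{V(x,\sqrt t)V(y,\sqrt t)}}.\tag{5}$$
For $\rho(y,y')\le\sqrt t$, we also assume that $|p_t(x,y)-p_t(x,y')|$ is at most $(\rho(y,y')/\sqrt t)^{\alpha_H}$ times the right-hand side of (5), with some $\alpha_H>0$. The connected spaces of [10] correspond to $T=\min\{1,\operatorname{diam}M\}$.

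Waves have finite speed [13,22]. If $u,v\in L^2$ are supported in sets at distance $r$, then
$$(\cos(s\sqrt{\mathcal D})u,v)=0\qquad\text{for }|s|<c_0r,\tag{6}$$
where $c_0$ depends only on $c_1$. Indeed, (5) gives $(P_tu,v)=O(e^{-cr^2/t})$ as $t\to0$, while
$$(P_tu,v)=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-s^2/4t}(\cos(s\sqrt{\mathcal D})u,v)\,ds$$
is a Laplace transform in the variable $s^2$. A Laplace transform of order $e^{-\kappa z}$ as $z\to\infty$ comes from a function vanishing on $(0,\kappa)$.

### 2.2 Smooth cut-off functions and spectral spaces

Except in Subsection 3.1 and the appendix, $M$ is compact and $\mu(M)=1$. The spectrum is then discrete, with positive eigenvalues $\lambda_1\le\lambda_2\le\dots$ and continuous eigenfunctions. We put
$$\mathcal N(R):=\Big(\sup_{x\in M}V(x,1/R)\Big)^{-1}.$$
We call $M$ *homogeneous* if $V(x,r)\le CV(y,r)$ for all $x,y,r$. In that case, for $R\ge1/T$,
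$$\dim\Sigma_{[0,R]}\le e\int_Mp_{R^{-2}}(x,x)\,d\mu(x)\le C\mathcal N(R).\tag{7}$$

We use the following consequence of [4, Theorem 3.4]. There is an integer $k$ such that, if $\psi$ is smooth, supported in $[0,2]$ and constant near $0$, and if $R\ge1/T$, then the symmetric kernel $\Psi_R$ of $\psi(\sqrt{\mathcal D}/R)$ satisfies
$$\int_M|\Psi_R(x,y)|\,(1+R\rho(x,y))\,d\mu(y)\le C\|\psi\|_{C^k},\tag{8}$$
$$\int_M|\Psi_R(x,y)-\Psi_R(x',y)|\,d\mu(y)\le C\|\psi\|_{C^k}(R\rho(x,x'))^{\alpha_H}.\tag{9}$$
In particular, $\psi(\sqrt{\mathcal D}/R)$ has norm at most $C\|\psi\|_{C^k}$ on every $L^p$.

### 2.3 Energy of Lipschitz functions

The form $\mathcal E(u,v)=(\sqrt{\mathcal D}u,\sqrt{\mathcal D}v)$ is a Dirichlet form. It is regular because $P_t$ is a Feller semigroup. It is strongly local because $P_t1=1$ and $(P_tu,v)=o(t)$ for disjointly supported $u,v$. Its energy measures $\Gamma(u,v)$ therefore obey the Leibniz and chain rules [9, Section 3.2].

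For real $f,g\in\operatorname{Dom}\mathcal E\cap C(M)$, the measure $\Gamma(f):=\Gamma(f,f)$ satisfies
$$\int g\,d\Gamma(f)=\lim_{t\to0}\frac1{2t}\iint g(x)|f(x)-f(y)|^2p_t(x,y)\,d\mu(x)\,d\mu(y).$$
With $g=1$, this limit characterizes $\mathcal E(f):=\mathcal E(f,f)$ and its domain. By (5), every Lipschitz function $f$ lies in $\operatorname{Dom}\mathcal E$, and $\Gamma(f)\le C\operatorname{Lip}(f)^2\mu$. For Lipschitz arguments we identify $\Gamma$ with its bounded density. The same formula gives, for Lipschitz $\chi$ and $v\in\operatorname{Dom}\mathcal E$,
$$\mathcal E(\chi v)\le2\|\chi\|_\infty^2\mathcal E(v)+C\operatorname{Lip}(\chi)^2\|v\|_2^2.\tag{10}$$

**Lemma 1** *There are countably many Lipschitz functions $f_l$ with $\sup_l\Gamma(f_l)>0$ almost everywhere.*

*Proof* Take the functions $f=(r-\rho(x,\cdot))_+$, with $x$ in a countable dense set and $r$ small and rational. Let $Z$ be the set where all their densities $\Gamma(f)$ vanish. For $t=(Kr)^2$ with a large fixed $K$, (5) and reverse doubling give
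$$(P_tf,f)\le C\|f\|_1^2/V(x,Kr)\le CK^{-\beta}\|f\|_2^2\le\tfrac12\|f\|_2^2 .$$
Hence
$$cV(x,r)\le t^{-1}(f-P_tf,f)\le\mathcal E(f)\le C\mu(B(x,2r)\setminus Z).$$
Thus $Z$ has no density points. Lebesgue's theorem for doubling measures gives $\mu(Z)=0$. □

**Definition 1** $M$ has *rank at least $m$* if there is a Lipschitz map $F=(f_1,\dots,f_m):M\to\mathbb R^m$ whose matrix $\Gamma(F):=(\Gamma(f_i,f_j))_{i,j}$ is invertible on a set of positive measure.

By Lemma 1, the rank is always at least one. For a uniformly elliptic operator on a manifold, local coordinates show that it is at least the dimension.

## 3 Spectral gaps

Let $S$ be the spectrum of $\sqrt{\mathcal D}$ and put $\delta(t):=\operatorname{dist}(|t|,S)$.

### 3.1 Square summability

The first step is a quantitative version of Beurling's gap theorem. It holds for any nonnegative self-adjoint operator.

**Proposition 1** *Let $u,v$ be unit vectors with $(\cos(s\sqrt{\mathcal D})u,v)=0$ for $|s|<a$. Let $y,Y>0$ and $\eta=y+Y$. Then*
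$$aY\Big(1+\frac2\pi\int_0^\infty\frac{\delta(t)}{Y^2+t^2}\,dt\Big)\le\log\frac2{y\eta\,|((\mathcal D+\eta^2)^{-1}u,v)|}.\tag{11}$$

*Proof* By the spectral theorem, $(\cos(s\sqrt{\mathcal D})u,v)=\int e^{is\lambda}d\nu(\lambda)$ for an even measure $\nu$ on $S\cup(-S)$ of total variation at most one. Put $F(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$.

For $z=t+ih$ with $h>0$, consider
$$g(\lambda)=\frac{\cos\big(a\sqrt{(\lambda-t)^2-\delta(t)^2}\big)}{\cosh\big(a\sqrt{h^2+\delta(t)^2}\big)}.$$
This function is entire of exponential type $a$, it is bounded on $\mathbb R$, and $g(z)=1$. By the Paley-Wiener theorem, $(g(\lambda)-1)/(\lambda-z)$ is the Fourier transform of a function in $L^2(-a,a)$. Its integral against $\nu$ therefore vanishes, so that
$$F(z)=\int\frac{g(\lambda)}{\lambda-z}\,d\nu(\lambda).$$
On the support of $\nu$ the square root in the numerator of $g$ is real. Hence
$$|F(t+ih)|\le\frac2h\exp(-a\max\{h,\delta(t)\}).$$

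It follows that $H(z)=e^{-iaz}F(z+iy)$ is bounded and analytic in the closed upper half-plane, with $|H(t)|\le(2/y)e^{-a\delta(t)}$ on $\mathbb R$. The Poisson-Jensen inequality yields
$$aY+\log|F(i\eta)|=\log|H(iY)|\le\log\frac2y-\frac{aY}\pi\int_{\mathbb R}\frac{\delta(t)}{Y^2+t^2}\,dt .$$
Since $\nu$ is even, $F(i\eta)=i\eta((\mathcal D+\eta^2)^{-1}u,v)$. This gives (11). □

**Theorem 1** *Let $M$ be as in Subsection 2.1, not necessarily compact. Then*
$$\int_0^\infty\frac{\delta(t)}{T^{-2}+t^2}\,dt\le C\qquad\text{and}\qquad\sum_{(\omega,\omega')}\Big(\log\frac{\omega'}\omega\Big)^2\le C,$$
*where the sum runs over the components of $(1/T,\infty)\setminus S$, and $C$ depends only on $d$, $c_1$ and $C_1$. In particular, (2) holds if $M$ is compact.*

*Proof* Fix $x\in M$, a finite $\tau\le T$ and a small $\varepsilon>0$. Put
$$r=\varepsilon\tau,\qquad B=B(x,r),\qquad U=B(x,\tau/\varepsilon)\setminus B(x,2r).$$
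Let $z\in B$ and $\tau^2/2\le t\le\tau^2$. By (5), doubling and reverse doubling,
$$\int_{M\setminus U}p_t(z,\cdot)\,d\mu\le C\varepsilon^\beta+Ce^{-c/\varepsilon^2}.$$
We fix $\varepsilon$ so that the right-hand side is at most $1/2$. Then $P_t1_U\ge1/2$ on $B$.

Let $u,v$ be the $L^2$-normalized indicator functions of $B$ and $U$. For the above values of $t$,
$$(P_tu,v)\ge\tfrac12\big(V(x,r)/V(x,\tau/\varepsilon)\big)^{1/2}\ge c.$$
For all other $t$, the left-hand side is nonnegative. Therefore
$$((\mathcal D+4\tau^{-2})^{-1}u,v)=\int_0^\infty e^{-4t/\tau^2}(P_tu,v)\,dt\ge c\tau^2.$$
By (6), Proposition 1 applies with $a=c_0\varepsilon\tau$ and $y=Y=1/\tau$. Letting $\tau\to T$ proves the first bound.

On a component $(\omega,\omega')$ we have $T^{-2}+t^2\le2t^2$ and $\delta(t)\ge\min\{t-\omega,\omega'-t\}$. Thus $0<\omega<\omega'<\infty$. With $g=\log(\omega'/\omega)$,
$$\int_\omega^{\omega'}\frac{\min\{t-\omega,\omega'-t\}}{t^2}\,dt=\log\frac{(\omega+\omega')^2}{4\omega\omega'}=2\log\cosh\frac g2\ge c\min\{g,g^2\}.\tag{12}$$
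So $\sum\min\{g,g^2\}\le C$. In particular every $g$ is bounded, and the second bound follows. □

### 3.2 Sharpness

**Theorem 2** *Let $g_j>0$ with $\sum g_j^2<\infty$. There is a weight $w$ on $[0,1]$ such that the Euclidean metric, $d\mu=w\,dx$ and the Neumann operator $\mathcal Du=-w^{-1}(wu')'$ satisfy the assumptions of Subsection 2.1, and*
$$\sqrt{\lambda_{n_j+1}/\lambda_{n_j}}\ge e^{g_j}\qquad\text{for some }n_1<n_2<\dots$$
*The indices $n_j$ can be made to grow arbitrarily fast.*

*Proof* Let $s$ be $1$-periodic, equal to $-1$ on $[1/4,3/4)$ and to $1$ on the rest of $[0,1)$. Define $a_j\in(0,1)$ by $\arcsin a_j=\frac\pi2\tanh g_j$, so that $\sum a_j^2<\infty$. Let $N_0=1$, and let $N_1,N_2,\dots$ be integers with $4N_j\mid N_{j+1}$, to be chosen below. Put
$$w_J(x)=\prod_{1\le j\le J}(1+a_js(N_jx)),\qquad\kappa_J=\prod_{j>J}(1-a_j^2)\ge\kappa_0>0.$$

*Step 1: The weight.* The products $\prod_{j\le J}(1\pm a_js(N_jx))$ are $L^2$-bounded martingales. Hence $w_J\to w$ and $1/w_J\to1/w$, almost everywhere and in $L^2$. On each cell $I$ of the grid $\mathbb Z/N_{J+1}$,
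$$\int_Iw=\int_Iw_J,\qquad\int_I\frac1w=\int_I\frac1{\kappa_Jw_J}.\tag{13}$$

Since $s$ is continuous at the integers, at most one factor of $w_J$ jumps at any point. All jumps lie in $\mathbb Z/(4N_J)$. So $w_J$ varies by a bounded factor on intervals of length $3/N_J$.

An interval $I$ with $1/N_{J+1}\le|I|\le1/N_J$ lies in a union of cells of total length at most $3|I|$. By (13), we get $\int_Iw\int_Iw^{-1}\le C|I|^2$ for all intervals. This $A_2$ condition implies doubling, and by Cauchy-Schwarz it implies the Poincaré inequality. For this strongly local form, whose intrinsic metric is $|x-y|$, these two properties give (5) and the Hölder estimate, see [25] and [4, Section 1].

*Step 2: A gap for $w_J$.* On the $l$-th cell of the grid $\mathbb Z/N_J$ we have $w_J=c_l(1+a_Js(N_Jx))$ with a constant $c_l>0$. Consider the equation $-(w_Ju')'=\omega^2w_Ju$. The transfer matrix of $(u,w_Ju'/c_l)$ across a cell does not depend on $l$ and has determinant one. The cell is symmetric, so both diagonal entries equal half the trace, which is
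$$\Delta=1-\frac{2\sin^2\theta}{1-a_J^2},\qquad\theta=\frac\omega{2N_J}.$$

As for equilateral networks [1], continuity of the flux shows that the nodal values of a Neumann eigenfunction satisfy
$$c_lu_{l+1}+c_{l-1}u_{l-1}=\Delta\,(c_l+c_{l-1})\,u_l,$$
where $c_{-1}=c_{N_J}=0$. If $|\theta-\pi/2|<\arcsin a_J$, then $\Delta<-1$. Looking at the largest $|u_l|$ shows that all nodal values vanish. The off-diagonal entries of the transfer matrix are nonzero because $\Delta^2\neq1$, so $u=0$.

The endpoints of this interval of frequencies have ratio $e^{2g_J}$. Write $\omega_n(w_J)$ for the positive eigenfrequencies. For fixed $n$ they remain bounded as $N_J\to\infty$, by the min-max principle, while the gap moves to infinity. Hence
$$\omega_{n_J+1}(w_J)\ge e^{2g_J}\omega_{n_J}(w_J)$$
for an index $n_J$ that tends to infinity with $N_J$.

*Step 3: The gap survives.* The numbers $1/\omega_n(w)$ are the singular values of the embedding of the energy space into $L^2(w\,dx)$, both taken modulo constants. Replace $u$ by the step function of its left nodal values on the grid $\mathbb Z/N_{J+1}$. This changes the embedding in norm by at most
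$$\max_I\Big(\int_Iw\int_Iw^{-1}\Big)^{1/2}\le\kappa_0^{-1/2}/N_{J+1}.$$
The singular values of the modified map depend only on the numbers in (13). The same argument applies to the problem with mass $w_J$ and stiffness $\kappa_Jw_J$, which has the same numbers. Therefore
$$\Big|\frac1{\omega_n(w)}-\frac1{\sqrt{\kappa_J}\,\omega_n(w_J)}\Big|\le\frac{2\kappa_0^{-1/2}}{N_{J+1}}\qquad\text{for all }n\ge1,$$
whatever $N_{J+2},N_{J+3},\dots$ may be. We choose $N_{J+1}$ inductively so large that $\omega_{n_J+1}(w)\ge e^{g_J}\omega_{n_J}(w)$ and that $n_{J+1}$ is as large as desired. □

**Remark 1** Since $g_1$ is arbitrary, no single $\tilde b$ in (1) serves all spaces. Theorem 2 also shows that the convergence $\lambda_{n+1}/\lambda_n\to1$ has no universal rate.

## 4 Plane waves and narrow spectral windows

The next result says that $\Gamma(f)$ acts as a principal symbol of $\mathcal D$, although it is merely measurable and $f$ need not lie in $\operatorname{Dom}\mathcal D$.

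**Proposition 2** *Let $f$ be real and Lipschitz, and let $\psi\in C_0([0,\infty))$. Then*
$$\big\|\psi(\sqrt{\mathcal D}/R)\,e^{iRf}-\psi\big(\sqrt{\Gamma(f)}\big)\,e^{iRf}\big\|_2\to0\qquad\text{as }R\to\infty .$$

*Proof* Put $\gamma=\Gamma(f)$. The self-adjoint operator $\mathcal D_R=R^{-2}e^{-iRf}\mathcal De^{iRf}$ has the form
$$\mathcal E_R(u,v)=R^{-2}\mathcal E(e^{iRf}u,e^{iRf}v).$$
Let $|v|_R^2=\|v\|_2^2+R^{-2}\mathcal E(v)$. By (10), multiplication by $e^{\pm iRf}$ is bounded for this norm, uniformly in $R$. Thus $|v|_R^2\le C(\|v\|_2^2+\mathcal E_R(v,v))$.

Fix a Lipschitz function $\chi$. For $v\in\operatorname{Dom}\mathcal E\cap C(M)$, the Leibniz and chain rules give
$$\mathcal E_R(\chi,v)-(\gamma\chi,v)=\frac1{R^2}\mathcal E(\chi,v)-\frac{2i}R(\Gamma(f,\chi),v)+\frac iR\mathcal E(f,\bar\chi v).$$
The first two terms on the right are $O(1/R)|v|_R$. For the third, the spectral resolution $\mathbb E_\lambda$ of $\mathcal D$ yields
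$$\frac1R|\mathcal E(f,\bar\chi v)|\le\Big(\int_0^\infty\frac{\lambda^2}{R^2+\lambda}\,d(\mathbb E_\lambda f,f)\Big)^{1/2}|\bar\chi v|_R.$$
The integral tends to zero by dominated convergence, since $\mathcal E(f)<\infty$. Moreover $|\bar\chi v|_R\le C|v|_R$ by (10). By density,
$$|\mathcal E_R(\chi,v)-(\gamma\chi,v)|\le o(1)\,|v|_R\qquad\text{uniformly in }v\in\operatorname{Dom}\mathcal E.$$

The function $v_R=(1+\mathcal D_R)^{-1}(1+\gamma)\chi-\chi$ satisfies
$$(v_R,v)+\mathcal E_R(v_R,v)=(\gamma\chi,v)-\mathcal E_R(\chi,v).$$
Taking $v=v_R$ gives $|v_R|_R\to0$. The functions $(1+\gamma)\chi$ are dense in $L^2$, so $(1+\mathcal D_R)^{-1}\to(1+\gamma)^{-1}$ strongly. By the Stone-Weierstrass theorem, $\psi(\sqrt{\mathcal D_R})\to\psi(\sqrt\gamma)$ strongly. It remains to apply this to the constant function $1$. □

**Theorem 3** *There is $C>0$ such that, for every $b\in(1,2]$,*
$$\mu\Big\{x:\ \mathbf 1_{[R,bR]}(x,x)<\frac{(b-1)^C}{C\,V(x,1/R)}\Big\}\to0\qquad\text{as }R\to\infty .$$
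*In particular, for large $R$, the interval $[R,bR]$ contains at least $(2C)^{-1}(b-1)^C\mathcal N(R)$ of the numbers $\sqrt{\lambda_n}$, counted with multiplicity.*

*Proof* Choose $0\le\psi\le1$ supported in $[1,b]$ and equal to one on the middle third, with $\|\psi\|_{C^k}\le C(b-1)^{-k}$. By (8), there is $1\le L\le C(b-1)^{-k}$ such that $|\Psi_R(x,\cdot)|$ has integral at most $1/4$ outside $B(x,L/R)$.

Suppose that $|\psi(\sqrt{\mathcal D}/R)g(x)|\ge1/2$ for some $g$ with $|g|\le1$. Then Cauchy-Schwarz gives
$$\tfrac1{16}\le V(x,L/R)\,\|\Psi_R(x,\cdot)\|_2^2\le(2L)^d\,V(x,1/R)\,\mathbf 1_{[R,bR]}(x,x),$$
which is the desired bound at $x$.

By Lemma 1, the sets $\{\psi(\sqrt{\Gamma(qf_l)})=1\}$, with $q\in\mathbb Q$ and $l\in\mathbb N$, cover $M$ up to a null set. Finitely many of them cover $M$ up to arbitrarily small measure. On each of them, Proposition 2 shows that $g=e^{iRqf_l}$ has the required property outside a set of measure $o(1)$. The last assertion follows by integration over $M$. □

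## 5 Truncation and oversampling

Interpolation and reproduction both give operators that differ from a projection onto $\Sigma_{[0,R]}$ in few dimensions. We treat them together.

**Definition 2** For a linear map $Q:C(M)\to L^p(M;d\mu)$, let $\|Q\|_p=\sup\|Qu\|_p/\|u\|_p$. With $\Sigma=\Sigma_{[0,R]}$, the *defect* of $Q$ is
$$\operatorname{def}_R(Q):=\max\big\{\dim\,(\mathrm{Id}-Q)\Sigma,\ \ \dim\,(\operatorname{ran}Q+\Sigma)/\Sigma\big\}.$$

Thus the defect is zero exactly for the projections onto $\Sigma$.

### 5.1 A lower bound for near projections

Let $\Pi_n$ be the Fourier projection on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ onto the frequencies $j\in\mathbb Z^m$ of Euclidean length $|j|\le n$.

**Theorem 4** *Let $M$ have rank at least $m$. There are $C_0,C>0$ and, for every integer $n\ge2$, a number $R_n$ with the following property. If $R\ge R_n$, $1\le p\le\infty$ and $\operatorname{def}_R(Q)\le n^{-C_0}\mathcal N(R)$, then*
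$$\|\Pi_n\|_{L^p(\mathbb T^m)\to L^p(\mathbb T^m)}\le C(1+\|Q\|_p).$$

*Proof* Constants $C$ are independent of $n$, $R$, $p$, $Q$ and of the parameter $L\ge1$ below. We fix $L$ at the end, depending only on $n$. Since $n\ge2$, constant factors can be absorbed into $n^C$.

*Step 1: Plane waves.* Take $F$ as in Definition 1. On a set of positive measure, $\Gamma(F)$ lies in a fixed compact set of positive definite matrices. Divide this compact set into $n^C$ pieces of diameter at most $cn^{-2}$, and select a piece whose preimage $A$ has the largest measure. Replacing $F$ by $G^{-1/2}F$ for a matrix $G$ in that piece, we obtain
$$\operatorname{Lip}(F)\le C,\qquad\mu(A)\ge n^{-C},\qquad\|\Gamma(F)-\mathrm{Id}\|\le\frac1{8n^2}\ \text{ on }A.$$

Put $\Phi=F/\sqrt{n^2+1/2}$ and $e_j=e^{iRj\cdot\Phi}$. Since $|j|^2$ is an integer, we have on $A$
$$\Gamma(j\cdot\Phi)\le1-\frac1{4n^2}\ \text{ if }|j|\le n,\qquad\Gamma(j\cdot\Phi)\ge1+\frac1{6n^2}\ \text{ if }|j|>n.$$
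Choose smooth cut-offs with $\|\psi_\pm\|_{C^k}\le n^C$ such that

- $\psi_-(t)=1$ for $t^2\le1-1/(4n^2)$, and $\psi_-(t)=0$ for $t\ge1$;
- $\psi_+(t)=1$ for $t\le1$, and $\psi_+(t)=0$ for $t^2\ge1+1/(6n^2)$.

Write $\Psi_\pm=\psi_\pm(\sqrt{\mathcal D}/R)$. Then $\Psi_-$ maps into $\Sigma_{[0,R]}$, and $\mathrm{Id}-\Psi_+$ annihilates this space.

Let $J=\{j\in\mathbb Z^m:|j|_\infty\le2n\}$. Set $W_j=\mathrm{Id}-\Psi_-$ for $|j|\le n$, and $W_j=\Psi_+$ for $|j|>n$. By Proposition 2, the function $E_R=\sum_{j\in J}|W_je_j|^2$ satisfies $\int_AE_R\,d\mu\to0$.

*Step 2: Many good balls.* Put $h=L/R$, and let $\bar g(x)$ denote the mean of $g$ over $B(x,2h)$. By doubling, $g\mapsto\bar g$ is uniformly bounded on $L^1$. By (8), $\|E_R\|_\infty\le n^C$. Lebesgue's density theorem now gives
$$\int_A\bar E_R\,d\mu\le C\int_AE_R\,d\mu+n^C\int_A\overline{1_{M\setminus A}}\,d\mu\to0 .$$

By (9), the functions $E_R$ have a common modulus of continuity for the metrics $R\rho$. So if $E_R>L^{-2}$ somewhere in $B(x,h)$, doubling gives $\bar E_R(x)\ge c(n,L)>0$. Hence, for large $R$, the points $x\in A$ with $E_R\le L^{-2}$ on $B(x,h)$ have measure at least $\mu(A)/2$.

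Choose a maximal $2h$-separated set $x_1,\dots,x_K$ among these points. The balls $B_l=B(x_l,h)$ are disjoint, and their doubles cover a set of measure at least $\mu(A)/2$. Therefore
$$K\ge n^{-C}L^{-d}\mathcal N(R).\tag{14}$$

Let $\chi_l=(1-\rho(\cdot,x_l)/h)_+$. Then
$$|\chi_l(x)-\chi_l(y)|\le\frac{\rho(x,y)}h\big(1_{B_l}(x)+1_{B_l}(y)\big).$$
By (8) and the symmetry of the kernels, the commutator $\Psi_\pm(\chi_le_j)-\chi_l\Psi_\pm e_j$ has norm at most $n^C/L$ in $L^\infty$ and at most $n^C\mu(B_l)/L$ in $L^1$. Since $|W_je_j|\le1/L$ on $B_l$, we conclude that
$$\|W_j(\chi_le_j)\|_s\le n^CL^{-1}\mu(B_l)^{1/s}\qquad\text{for }j\in J,\ 1\le s\le\infty.\tag{15}$$

*Step 3: A Fourier multiplier.* Let $p'$ be the conjugate exponent, and define
$$u_{lj}=\frac{\chi_le_j}{\|\chi_l\|_p},\qquad v_{lj}=\frac{\|\chi_l\|_p}{\|\chi_l\|_2^2}\,\chi_le_j,\qquad q(j)=\frac1K\sum_{l=1}^K(Qu_{lj},v_{lj}).$$
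By doubling, $\|\chi_l\|_s$ is comparable to $\mu(B_l)^{1/s}$. Thus $\|u_{lj}\|_p=1$, $\|v_{lj}\|_{p'}\le C$ and $(u_{lj},v_{lj})=1$.

We average over translations, as in the classical proof of Faber's theorem. For trigonometric polynomials $g_1,g_2$, with normalized measure $d\theta$,
$$\sum_jq(j)\,\hat g_1(j)\overline{\hat g_2(j)}=\frac1K\sum_l\|\chi_l\|_2^{-2}\int_{\mathbb T^m}\big(Q[\chi_l\,g_1(\theta+R\Phi)],\ \chi_l\,g_2(\theta+R\Phi)\big)\,d\theta .$$
By Hölder's inequality and Fubini's theorem, the right-hand side has modulus at most $C\|Q\|_p\|g_1\|_{L^p}\|g_2\|_{L^{p'}}$. So $q$ is a Fourier multiplier on $L^p(\mathbb T^m)$ of norm at most $C\|Q\|_p$.

*Step 4: Identification of the multiplier.* For $|j|\le n$,
$$1-q(j)=\frac1K\sum_l((\mathrm{Id}-Q)\Psi_-u_{lj},v_{lj})+\frac1K\sum_l((\mathrm{Id}-Q)W_ju_{lj},v_{lj}).$$
For $j\in J$ with $|j|>n$,
$$q(j)=\frac1K\sum_l((\mathrm{Id}-\Psi_+)Qu_{lj},v_{lj})+\frac1K\sum_l(Qu_{lj},W_jv_{lj}).$$
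In both formulas, (15) bounds the second term by $n^CL^{-1}(1+\|Q\|_p)$.

The first sum is the trace of the $K\times K$ matrix with entries $(Zu_{l'j},v_{lj})$, where $Z=(\mathrm{Id}-Q)\Psi_-$ or $Z=(\mathrm{Id}-\Psi_+)Q$. In both cases $Z$ has rank at most $\operatorname{def}_R(Q)$. Since the balls are disjoint, the matrix has norm at most $C\|Z\|_p\le n^C(1+\|Q\|_p)$ on $\ell^p$. The modulus of a trace is at most the rank times the spectral radius. With (14), we obtain
$$\sum_{j\in J}\big|q(j)-1_{\{|j|\le n\}}\big|\le n^{C_2}\Big(\frac1L+\frac{L^d\operatorname{def}_R(Q)}{\mathcal N(R)}\Big)(1+\|Q\|_p)$$
for a constant $C_2$. Take $L=2n^{C_2}$, and then $C_0$ so large that the right-hand side is at most $1+\|Q\|_p$.

The tensor product de la Vallée Poussin multiplier takes values in $[0,1]$, equals one for $|j|_\infty\le n$, vanishes outside $J$ and has norm at most $3^m$. Its product with $q$ therefore differs from $\Pi_n$ by an operator of norm at most $1+\|Q\|_p$. Together with Step 3, this proves the theorem. □

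For $p\in\{1,\infty\}$ and $m=1$, we have $\|\Pi_n\|\ge c\log n$. For $m=2$ and every $p\ne2$, the norms $\|\Pi_n\|$ are unbounded, by Fefferman's ball multiplier theorem [8] and transference [23, Chapter VII]. This gives the following consequence.

**Corollary 1** *Suppose that $p\in\{1,\infty\}$, or that $p\ne2$ and $M$ has rank at least two. If $R_i\to\infty$ and $\operatorname{def}_{R_i}(Q_i)=o(\mathcal N(R_i))$, then $\|Q_i\|_p\to\infty$.*

In particular, by the uniform boundedness principle, no sequence of projections onto the spaces $\Sigma_{[0,R_i]}$ converges uniformly for every continuous function. The phenomenon found in [24] never occurs under Gaussian bounds.

### 5.2 Interpolation and norming sets

**Theorem 5** *There is $C>0$ and, for every $\Lambda\ge1$, a number $R(\Lambda)$ such that the following holds for all $R\ge R(\Lambda)$ and all $X_N=\{x_1,\dots,x_N\}\subset M$.*

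*(i) If there are $\ell_1,\dots,\ell_N\in\Sigma_{[0,R]}$ with $\ell_i(x_j)=\delta_{ij}$ and $\sum_i|\ell_i|\le\Lambda$ on $M$, then*
$$N\le\dim\Sigma_{[0,R]}-e^{-C\Lambda}\mathcal N(R).$$

*(ii) If $\|f\|_\infty\le\Lambda\max_i|f(x_i)|$ for all real $f\in\Sigma_{[0,R]}$, then*
$$N\ge\dim\Sigma_{[0,R]}+e^{-C\Lambda}\mathcal N(R).$$

*If $M$ is homogeneous, then (4) holds.*

*Proof* Apply Theorem 4 with $m=1$, $p=\infty$ and $n=\lceil e^{C'\Lambda}\rceil$, where $C'$ is large. It shows that, for $R\ge R_n$, every $Q$ with $\|Q\|_\infty\le2\Lambda$ satisfies
$$\operatorname{def}_R(Q)>n^{-C_0}\mathcal N(R)\ge e^{-C\Lambda}\mathcal N(R).$$

In case (i), $Qf=\sum_if(x_i)\ell_i$ projects onto an $N$-dimensional subspace of $\Sigma_{[0,R]}$. Its defect is $\dim\Sigma_{[0,R]}-N$.

In case (ii), the map $f|_{X_N}\mapsto f$ is defined on a subspace of $\ell^\infty(X_N)$ and has norm at most $\Lambda$. Operators with values in real $L^\infty(M;d\mu)$ extend without increase of norm [19]. Let $E$ be such an extension, complexified, and put $Qf=E(f|_{X_N})$. Then $\|Q\|_\infty\le2\Lambda$, the rank of $Q$ is at most $N$, and $Q$ is the identity on $\Sigma_{[0,R]}$. Its defect is at most $N-\dim\Sigma_{[0,R]}$.

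The last assertion follows from (7). □

**Remark 2** Part (i) applies to interpolation with any kernel truncated at frequency $R$, including the kernels $K^{(\sigma,L)}$ of [10] with $R=b^{L+1}$. Part (ii) applies to the reproduction formulas of [10, Proposition 4].

The exponential form of (4) cannot be improved in general. On the circle, equidistant nodes whose number differs from the dimension by a proportion $\varepsilon\le1/2$ give $\Lambda\le C\log(1/\varepsilon)$, by the classical bounds for de la Vallée Poussin kernels.

## 6 Concluding remarks

Gaussian heat kernel bounds restrict the spectrum more than kernel localization suggests. The possible sizes of the gaps are described exactly by square summability, see Theorems 1 and 2. Every window of fixed ratio eventually carries spectral density at most points, see Theorem 3. Uniformly stable reconstruction requires oversampling, see Theorem 5.

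The thresholds in Theorems 3–5 are not quantified. The comparison with $\dim\Sigma_{[0,R]}$ in (4) uses homogeneity, and in general we only obtain $\mathcal N(R)$. Theorem 4 gives no information for $p=2$, where the orthogonal projection has norm one. It therefore does not decide whether stability in Hilbert space norms requires oversampling.

## Appendix

Here we make Theorem 1 explicit in Euclidean space.

**Theorem 6** *Let $\mathcal D=-\operatorname{div}A\nabla$ on $L^2(\mathbb R^d)$, where $A$ is measurable and symmetric with $0<A_-\le A\le A_+$. Then the components $(\omega,\omega')$ of $(0,\infty)\setminus S$ satisfy (3).*

*Proof* Fix $y,Y>0$ and put $\eta=y+Y$. Let $u$ and $v$ be the $L^2$-normalized indicator functions of $\{|x|<1\}$ and $\{r<|x|<r+1\}$, with $r$ large. The wave speed is at most $\sqrt{A_+}$, see [22]. So Proposition 1 applies with $a=(r-1)/\sqrt{A_+}$.

The function $U=(\mathcal D+\eta^2)^{-1}u$ is continuous and positive, by the De Giorgi-Nash-Moser theory. Testing its equation with $\zeta^2/U$, for a compactly supported Lipschitz function $\zeta$, gives
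$$\int\zeta^2A\nabla\log U\cdot\nabla\log U\le\eta^2\int\zeta^2+2\int\zeta\,A\nabla\zeta\cdot\nabla\log U.$$
Consequently,
$$\sqrt{A_-}\,\|\zeta\nabla\log U\|_2\le\eta\|\zeta\|_2+2\sqrt{A_+}\,\|\nabla\zeta\|_2 .$$

Take $\zeta(x)=|x|^{(1-d)/2}\chi(|x|)$, where $0\le\chi\le1$ is $2$-Lipschitz, equals one on $[1,r+1]$ and is supported in $[1/2,r+2]$. Then $\|\nabla\zeta\|_2$ is bounded independently of $r$. The mean $\varphi(s)$ of $\log U$ over the sphere $|x|=s$ therefore satisfies
$$\Big(\int_1^{r+1}\varphi'(s)^2ds\Big)^{1/2}\le\frac{\eta\sqrt{r+2}}{\sqrt{A_-}}+C.$$
By the inequalities of Cauchy-Schwarz and Jensen,
$$\log(U,v)\ge-\eta r/\sqrt{A_-}-O(\sqrt r).$$

Insert this into (11), divide by $r$, and let $r\to\infty$ and then $y\to0$. We obtain
$$1+\frac2\pi\int_0^\infty\frac{\delta(t)}{Y^2+t^2}\,dt\le\sqrt{A_+/A_-}.$$
Letting $Y\to0$ and using (12) proves (3). □

## References

1. J. von Below, *A characteristic equation associated to an eigenvalue problem on $c^2$-networks*, Linear Algebra Appl., 71 (1985), pp. 309–325.
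2. N. Charalambous and Z. Lu, *On the spectrum of the Laplacian*, Math. Ann., 359 (2014), pp. 211–238.
3. J. Cheeger, *Differentiability of Lipschitz functions on metric measure spaces*, Geom. Funct. Anal., 9 (1999), pp. 428–517.
4. T. Coulhon, G. Kerkyacharian, and P. Petrushev, *Heat kernel generated frames in the setting of Dirichlet spaces*, J. Fourier Anal. Appl., 18 (2012), pp. 995–1066.
5. X. Dai, S. Honda, J. Pan, and G. Wei, *Singular Weyl's law with Ricci curvature bounded below*, Trans. Amer. Math. Soc. Ser. B, 10 (2023), pp. 1212–1253.
6. P. Erdős, A. Kroó, and J. Szabados, *On convergent interpolatory polynomials*, J. Approx. Theory, 58 (1989), pp. 232–241.
7. G. Faber, *Über die interpolatorische Darstellung stetiger Funktionen*, Jahresber. Deutsch. Math.-Verein., 23 (1914), pp. 192–210.
8. C. Fefferman, *The multiplier problem for the ball*, Ann. of Math., 94 (1971), pp. 330–336.
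9. M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., de Gruyter, Berlin, 2011.
10. M. Griebel, C. Rieger, and B. Zwicknagl, *Regularized kernel-based reconstruction in generalized Besov spaces*, Found. Comput. Math., 18 (2018), pp. 459–508.
11. X. Huang, *Polynomial spaces are locally Paley-Wiener: spectral geometry and sampling redundancy*, arXiv:2611.25844, 2026.
12. C. E. Kenig, R. J. Stanton, and P. A. Tomas, *Divergence of eigenfunction expansions*, J. Funct. Anal., 46 (1982), pp. 28–44.
13. G. Kerkyacharian and P. Petrushev, *Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces*, Trans. Amer. Math. Soc., 367 (2015), pp. 121–189.
14. A. Khrabustovskyi, *Periodic elliptic operators with asymptotically preassigned spectrum*, Asymptot. Anal., 82 (2013), pp. 1–37.
15. P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, Cambridge, 1988.
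16. E. Korotyaev, *Periodic "weighted" operators*, J. Differential Equations, 189 (2003), pp. 461–486.
17. A. Martini, D. Müller, and S. Nicolussi Golo, *Spectral multipliers and wave equation for sub-Laplacians: lower regularity bounds of Euclidean type*, J. Eur. Math. Soc., 25 (2023), pp. 785–843.
18. J. Marzo, *Marcinkiewicz-Zygmund inequalities and interpolation by spherical harmonics*, J. Funct. Anal., 250 (2007), pp. 559–587.
19. L. Nachbin, *A theorem of the Hahn-Banach type for linear transformations*, Trans. Amer. Math. Soc., 68 (1950), pp. 28–46.
20. A. Olevskii and A. Ulanovskii, *On irregular sampling in Bernstein spaces*, C. R. Math. Acad. Sci. Paris, 353 (2015), pp. 47–50.
21. J. Ortega-Cerdà and B. Pridhnani, *Beurling-Landau's density on compact manifolds*, J. Funct. Anal., 263 (2012), pp. 2102–2140.
22. A. Sikora, *Riesz transform, Gaussian bounds and the method of wave equation*, Math. Z., 247 (2004), pp. 643–662.
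23. E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, Princeton, 1971.
24. R. S. Strichartz, *Laplacians on fractals with spectral gaps have nicer Fourier series*, Math. Res. Lett., 12 (2005), pp. 269–274.
25. K.-T. Sturm, *Analysis on local Dirichlet spaces III. The parabolic Harnack inequality*, J. Math. Pures Appl., 75 (1996), pp. 273–297.
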